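\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\nk}[1]{\|#1\|_{[k]}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Restricted Isometry Exponents for Compressed Newton Hard Thresholding with Unit Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Newton hard thresholding (CNHT) seeks a $k$-sparse vector by taking a Newton step on the $q$ largest gradient coordinates and a gradient step of weight $\theta$ on the others.
Its existing analysis requires $\theta\approx1$ and $q\ge k$.
We determine how far these requirements can be relaxed at unit stepsize.
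For $0\le\theta\le1$ and $\beta k\le q\le2k$, with $\beta>0$ fixed and $k$ large, we find, up to a constant factor, the largest restricted isometry constant that guarantees recovery.
As $\theta\to0$ with $q/k$ fixed, it has order $\theta^{1/3}$ if $q<k$ and order $\theta^{1/5}$ if $q=k$, and it stays bounded away from zero if $q>k$.
For $\theta>0$, the counterexamples start from the zero vector and follow a long cycle in which the error of the Newton step keeps restoring wrong entries.
For $\theta=0$ and $\beta k\le q\le k$, no positive restricted isometry bound independent of $k$ guarantees recovery.
\end{abstract}

\section{Introduction}

Recovering a $k$-sparse vector $x\in\mathbb{R}^n$ from measurements $y=Ax+\eta$ leads to the sparse optimization problem
\begin{equation}\label{prob}
\min_{z\in\mathbb{R}^n}\left\{\|y-Az\|_2^2:\ \|z\|_0\le k\right\}.
\end{equation}
Thresholding methods for \eqref{prob} alternate between moving along a search direction and discarding all but $k$ entries.
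Their guarantees are usually expressed through the restricted isometry constant (RIC) $\delta_{3k}$ of $A$.
For example, iterative hard thresholding \cite{BD} succeeds when $\delta_{3k}<(\sqrt5-1)/2$ \cite{ZL}.

Meng and Zhao \cite{MZ} proposed the compressed Newton direction.
It is a Newton direction on the $q$ largest gradient coordinates, and a gradient direction of weight $\theta$ on the remaining ones.
In their notation, $\theta=\alpha\gamma$.
Combining it with hard thresholding gives the algorithm CNHT.
Their convergence theorem \cite[Theorem 3.4]{MZ} assumes
\[
q\ge k,\qquad \frac1{1+\delta_q}\le\theta\le\frac1{1-\delta_q},\qquad \delta_{\max\{q,3k\}}=O\big((k/n)^{1/4}\big).
\]
Thus it covers only weights close to one, whereas the direction is designed to be nearly sparse, which calls for a small weight.
Their experiments, which concern the pursuit variants, mostly use $q=k$ and $\theta=0.01$, and they leave the case $\theta=0$ open.

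Two subsequent papers address small weights.
Sun, Meng and Zhao \cite{SMZ} treat $\theta=0$ and $q=k$ under $\delta_{3k}\le\sqrt{3/20}$, with a least-squares pursuit step after every thresholding.
Pursuit steps also underlie the earlier guarantees for methods that use only a few gradient coordinates \cite{JTD,JTK}.
Without pursuit, Meng and Zhao \cite{MZ2} analyze the first-order counterpart of CNHT, called scaled-gradient hard thresholding (SGHT).
Their condition can hold only when the weight exceeds $\sqrt5-2$.
These results do not say whether a small weight or a small Newton subspace is a real obstacle for CNHT.

In this paper, we answer this question for unit stepsize. Define
\begin{equation}\label{phi}
\Phi=\Phi(\theta,q/k):=
\begin{cases}
\min\Big\{\theta^{1/5},\ \Big(\dfrac{\theta}{1-q/k}\Big)^{1/3}\Big\}, & q<k,\\[3mm]
\max\big\{\theta^{1/5},\ (q/k-1)^{1/2}\big\}, & k\le q\le 2k.
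\end{cases}
\end{equation}
Let $0\le\theta\le1$ and $\beta k\le q\le2k$.
Theorem \ref{thm-upper} shows that CNHT converges linearly and is stable under noise if $\Phi>0$ and $\delta_{3k}\le c\,\Phi$, where $c>0$ depends only on $\beta$.
Theorem \ref{thm-lower} shows that only the constant can be improved.
For an absolute constant $C_0$ and any $\delta\in(0,1)$ with $\delta\ge C_0\Phi$, CNHT can fail from the zero vector, without noise and with all RICs at most $\delta$, once $q\ge C_0\delta^{-10}$.
In particular, the question about $\theta=0$ has a negative answer for unit-step CNHT with $q=k$, as far as bounds independent of $k$ are concerned.
The pursuit step in \cite{SMZ} therefore cannot be omitted.

The exponents have a simple explanation.
An iterate can stall when it holds about $q$ wrong entries whose sizes agree with those of the missing entries up to a factor $1+O(\delta)$.
Such entries are too small to be selected for correction and too large to be displaced.
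The gradient step shrinks them out of this range in about $\delta/\theta$ iterations.
Meanwhile, for $q\le k$, the error of the Newton step can restore a fraction of about $\delta^2(\delta^2+1-q/k)$ of them per iteration.
The two effects balance at $\theta\asymp\delta^3(\delta^2+1-q/k)$.

Section \ref{sec-alg} recalls the algorithm.
Section \ref{sec-theory} proves the guarantee and then constructs the counterexamples.
Section \ref{sec-sum} summarizes the results and their limitations.

\medskip
\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms.
For an index set $\Lambda$, its complement is $\overline\Lambda$, its indicator vector is $\one_\Lambda$, and $z_\Lambda$ is $z$ with the entries outside $\Lambda$ set to zero.
The $i$th unit vector is $\mathbf e_i$.
Moduli, maxima and inequalities of vectors are entrywise.
The operator $\mathcal H_k$ keeps $k$ entries of largest modulus, with ties broken arbitrarily.
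We put
\[
\nk{z}:=\max_{|\Lambda|\le k}\|z_\Lambda\|,\qquad \epsilon:=\max\{0,\,1-q/k\},\qquad T:=\supp(x).
\]

\section{Algorithm}\label{sec-alg}

\subsection{The search direction}

At an iterate $x^{(p)}$, let
\[
g^p=A^\top(y-Ax^{(p)}),\qquad \Omega^p=\supp(\mathcal H_q(g^p)).
\]
The Newton step $d^p$ is the vector supported in $\Omega^p$ that solves $(A^\top Ad^p)_{\Omega^p}=g^p_{\Omega^p}$.
It is well defined when $\delta_q<1$.
The compressed Newton direction of \cite{MZ} is $d^p+\alpha\gamma\,g^p_{\overline{\Omega^p}}$, so $\alpha$ and $\gamma$ enter only through $\theta=\alpha\gamma$.

\subsection{CNHT with unit stepsize}

Starting from $x^{(0)}=0$, the algorithm repeats
\begin{equation}\label{cnht}
u^{(p)}=x^{(p)}+d^p+\theta\,g^p_{\overline{\Omega^p}},\qquad x^{(p+1)}=\mathcal H_k(u^{(p)}).
\end{equation}
Throughout, CNHT means \eqref{cnht} with $0\le\theta\le1$ and $q\le2k$.
We write $S^p=\supp(x^{(p)})$.
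Let $\mu_p$ be the $q$th largest modulus in $g^p$, and let $\tau_p$ be the $k$th largest modulus in $u^{(p)}$.
If $\mu_p>0$ then $|\Omega^p|=q$, and if $\tau_p>0$ then $|S^{p+1}|=k$.

\section{Theoretical analysis}\label{sec-theory}

\begin{definition}[\cite{CT}]
The RIC $\delta_s$ of $A$ is the least $\delta\ge0$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ whenever $\|z\|_0\le s$.
\end{definition}

Until the end of Section \ref{sec-upper}, we assume that $x$ is $k$-sparse, $\beta k\le q\le2k$ with $\beta\in(0,1]$, and $\delta_{3k}\le\delta\le1/2$.
The letters $c,C$ denote positive constants that depend only on $\beta$ and may change from line to line.
In the lemmas, $x^{(0)}$ may be any $k$-sparse vector.

Put $E=A^\top A-I$.
The standard restricted isometry estimates \cite[Chapter 6]{FR}, applied after splitting $z$ into three $2k$-sparse pieces, give
\begin{equation}\label{rip}
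\nk{Ez}\le2\delta\|z\|\quad\text{if }\|z\|_0\le6k,\qquad \nk{A^\top\eta}\le2\|\eta\|.
\end{equation}
We also use two immediate properties of the norm $\nk{\cdot}$:
\begin{equation}\label{normfacts}
\nk{\max_p|z^p|}^2\le\sum_p\nk{z^p}^2,\qquad
\#\big\{i:|z_i|>\nk{z}/\sqrt j\big\}\le j\quad(0<j\le k).
\end{equation}
Define
\[
e^p=x-x^{(p)},\qquad \xi^p=g^p-e^p,\qquad \zeta^p=(e^p-d^p)_{\Omega^p},\qquad \omega^p=x^{(p)}_{\overline T}.
\]
Thus $\zeta^p$ is the error of the Newton step, and $\omega^p$ collects the wrong entries of the iterate.
The first lemma records standard one-step estimates.

\begin{lemma}\label{lem-step}
We have $x-u^{(p)}=\zeta^p$ on $\Omega^p$, and $x-u^{(p)}=(1-\theta)e^p-\theta\xi^p$ off $\Omega^p$. Moreover,
\begin{align}
\zeta^p&=-\big(E(e^p-d^p)+A^\top\eta\big)_{\Omega^p},\label{zeta}\\
\nk{\xi^p}+\|\zeta^p\|&\le C(\delta\|e^p\|+\|\eta\|),\label{small}\\
\|e^{p+1}\|&\le2\sqrt{2k}\,\mu_p+C(\delta\|e^p\|+\|\eta\|).\label{mu}
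\end{align}
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{cnht}.
The Newton equation says that $A^\top A(e^p-d^p)+A^\top\eta$ vanishes on $\Omega^p$, which is \eqref{zeta}.
Equivalently, $(A^\top A\zeta^p)_{\Omega^p}=-(Ee^p_{\overline{\Omega^p}}+A^\top\eta)_{\Omega^p}$.
Together with $\xi^p=Ee^p+A^\top\eta$ and \eqref{rip}, this gives \eqref{small}.
Finally, $x^{(p+1)}$ is a best $k$-term approximation of $u^{(p)}_{T\cup S^{p+1}}$, so $\|e^{p+1}\|\le2\|(x-u^{(p)})_{T\cup S^{p+1}}\|$.
Off $\Omega^p$ we have $x-u^{(p)}=(1-\theta)g^p-\xi^p$ and $|g^p_i|\le\mu_p$. This proves \eqref{mu}.
\end{proof}

For small $\theta$ we follow individual coordinates over many iterations.
For an interval $[a,b)$ of iteration numbers, define the vectors
\[
z^{[a,b)}=\max_{a\le p<b}|\zeta^p|,\qquad f^{[a,b)}=\theta\sum_{a\le p<b}|g^p|,\qquad w^{[a,b)}=z^{[a,b)}+f^{[a,b)}.
\]
We omit the superscript when the interval is clear.
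At a time $p\in[a,b)$, call the index $i$ \emph{untouched} if $i\in S^{p'}\setminus\Omega^{p'}$ for all $p'\in[a,p]$.
Otherwise, take the last $p'\le p$ for which this fails.
Call $i$ \emph{reset} if $i\in\Omega^{p'}$, and \emph{cleared} if $i\notin S^{p'}\cup\Omega^{p'}$.
After time $p'$ the coordinate receives only gradient steps of weight $\theta$. Hence
\begin{equation}\label{track}
\begin{cases}
|u^{(p)}_i-x^{(a)}_i|\le f_i, & i\text{ untouched},\\
|u^{(p)}_i-x_i|\le w_i, & i\text{ reset},\\
|u^{(p)}_i|\le f_i, & i\text{ cleared}.
\end{cases}
\end{equation}
The next lemma shows that the losses caused by thresholding do not compound, however long the interval is.

\begin{lemma}\label{lem-bounded}
For all $a<b$, we have $\|e^b\|\le4\big(\|e^a\|+\nk{w^{[a,b)}}\big)$.
\end{lemma}

\begin{proof}
Put $\bar w=|e^a|+w$.
By \eqref{track}, $|u^{(p)}_i|\le\bar w_i$ for $i\notin T$ and $p\in[a,b)$.
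In particular, $\|e^b_{\overline T}\|\le\nk{\bar w}$.

Fix $t>0$ and let $B=\{i\in T:|e^b_i|>3t,\ \bar w_i\le t\}$.
For $i\in B$, the value $u^{(p)}_i$ is within $t$ of $0$ if $i$ is cleared, and within $t$ of $x_i$ otherwise.
Since $x_i^{(b)}\in\{0,u_i^{(b-1)}\}$, it follows that $|x^{(b)}_i|\le t$ and $|x_i|>2t$.
As $|e^a_i|\le t$, we have $i\in S^a$, so $i$ is not cleared at time $a$.
Let $p_i$ be the last time in $[a,b)$ at which $i$ is not cleared.
Then $|u^{(p_i)}_i|>t$ and $i\notin S^{p_i+1}$, so $\tau_{p_i}>t$.
Also, $|x^{(p)}_i|\le t$ for $p_i<p\le b$.

If $B\ne\emptyset$, let $p^*=\max_{i\in B}p_i$.
The vector $x^{(p^*+1)}$ has $k$ entries of modulus greater than $t$, and none of them lies in $B$.
At least $|B|$ of them therefore lie outside $T$, and these have $\bar w_i>t$.
Consequently,
\[
\#\{i\in T:|e^b_i|>3t\}\le\#\{i:\bar w_i>t\}\qquad\text{for all }t>0.
\]
Comparing decreasing rearrangements gives $\|e^b_T\|\le3\nk{\bar w}$, and the lemma follows.
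\end{proof}

\subsection{Recovery guarantee for CNHT}\label{sec-upper}

When $\|e^p\|=O(1)$ and $\|\eta\|\le\delta$, summing \eqref{small} gives $\nk{z^{[0,N)}}^2=O(\delta^2N)$.
For $q$ close to $k$, the Newton errors at nearby times are almost restrictions of one fixed vector.
This yields a better bound, which is the source of the exponent $1/5$.

\begin{lemma}\label{lem-accum}
Let $\|e^0\|\le1$ and $\|\eta\|\le\delta$. Suppose that the integer $N\ge1$ satisfies
\[
\sigma:=\delta^2(\sqrt N+\epsilon N)+\theta N\le c
\]
for a sufficiently small $c$. Then $\nk{w^{[0,N)}}^2\le C\sigma$, and $\|e^p\|\le8$ for $p\le N$.
\end{lemma}

\begin{proof}
Since $\sigma$ increases with $N$, we may assume by induction that $\|e^p\|\le8$ for $p<N$.
For these $p$, we have $\nk{\xi^p}+\|\zeta^p\|\le C\delta$, $\nk{g^p}\le C$ and $k\mu_p^2\le C$.

If $\mu_p>0$, then $|T\setminus\Omega^p|\le\epsilon k+|\Omega^p\setminus T|$. Hence
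\[
\|g^p_{T\setminus\Omega^p}\|^2\le\epsilon k\mu_p^2+\|g^p_{\Omega^p\setminus T}\|^2\le C\big(\epsilon+\delta^2+\|\omega^p_{\Omega^p}\|^2\big),
\]
and the left-hand side vanishes if $\mu_p=0$.
The vector $e^p-d^p+\omega^p$ equals $\zeta^p+\omega^p$ on $\Omega^p$, equals $g^p-\xi^p$ on $T\setminus\Omega^p$, and vanishes elsewhere. Therefore
\begin{equation}\label{near}
\|e^p-d^p+\omega^p\|^2\le C\big(\epsilon+\delta^2+\|\omega^p_{\Omega^p}\|^2\big).
\end{equation}

Split $[0,N)$ into at most $\lceil\sqrt N\rceil$ consecutive intervals of length at most $\lceil\sqrt N\rceil$.
Consider one of them, $[a,b)$, of length $\ell$.
Let $U$ be the set of indices outside $T$ that are untouched at time $b-1$, relative to this interval. Put
\[
R=\|\omega^a_{\overline U}\|^2,\qquad Q=\nk{z^{[a,b)}}^2.
\]
Note that $\nk{f}\le C\theta\ell$ and $\theta\ell\le1$.
For $p\in[a,b)$, the set $U$ is disjoint from $\Omega^p$.
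By \eqref{track}, $|\omega^p-\omega^a|\le f$ on $U$, and $|\omega^p|\le|\omega^a|+w$ off $U$. Thus
\[
\|\omega^p-\omega^a\|^2+\|\omega^p_{\Omega^p}\|^2\le C(R+Q+\theta\ell).
\]
By \eqref{zeta},
\[
|\zeta^p|\le|E\omega^a-A^\top\eta|+|E(e^p-d^p+\omega^a)|,
\]
and the first term does not depend on $p$.
Using \eqref{rip}, \eqref{normfacts}, \eqref{near} and $\ell\delta^2\le2\sigma$, we obtain
\begin{equation}\label{Q}
Q\le C\delta^2+C\ell\delta^2(\epsilon+\delta^2+R+Q+\theta\ell)\le C\delta^2(1+\epsilon\ell)+C\sigma(R+Q+\theta\ell).
\end{equation}
At the end of the interval, \eqref{track} gives $|\omega^b|\le|\omega^a|+f$ on $U$ and $|\omega^b|\le w$ off $U$. Hence
\begin{equation}\label{energy}
\|\omega^b\|^2\le\|\omega^a\|^2-R+2Q+C\theta\ell.
\end{equation}

Summing \eqref{energy} over the intervals gives $\sum R\le C+2\sum Q$.
Summing \eqref{Q} then gives $\sum Q\le C\sigma(1+\sum Q)$, so $\sum Q\le C\sigma$ when $\sigma$ is small.
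By \eqref{normfacts} and $\nk{f^{[0,N)}}\le C\theta N$, we conclude that $\nk{w^{[0,N)}}^2\le C\sigma\le1$.
Lemma \ref{lem-bounded} now yields $\|e^N\|\le8$, which completes the induction.
\end{proof}

Next we describe a stalled run.
The signal must have many entries between the two selection levels, and the iterate must have many large wrong entries.

\begin{lemma}\label{lem-stall}
Let $\ell_0=\lceil8/\beta\rceil$ and $\mathcal I=[a,a+\ell_0)$.
Suppose that $\theta\le\delta\le c$ for a sufficiently small $c$, that $\|\eta\|\le\delta$, and that $\|e^p\|\le8$ and $\mu_p\ge1/(8\sqrt k)$ for $p\in\mathcal I$. Then:
\begin{enumerate}[(i)]
\item at least $q/2$ indices $i\in T$ satisfy
\[
\min_{p\in\mathcal I}\mu_p-C\delta/\sqrt k\le|x_i|\le\max_{p\in\mathcal I}\tau_p+C\delta/\sqrt k;
\]
\item for some $p^*\in\mathcal I$, at least $q/2$ entries of $\omega^{p^*+1}$ have modulus at least $1/(16\sqrt k)$.
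\end{enumerate}
\end{lemma}

\begin{proof}
The vector $w^{\mathcal I}+\max_{p\in\mathcal I}|\xi^p|$ has $[k]$-norm at most $C\delta$.
By \eqref{normfacts}, at most $q/4$ of its entries exceed $\kappa:=C\delta/\sqrt k$, for a suitable $C$.
Call the other indices \emph{regular}.
We may assume that $\kappa\le1/(32\sqrt k)$.

A regular index $i\in\Omega^p$, with $p\in\mathcal I$, satisfies
\begin{equation}\label{regular}
|e^p_i|\ge\mu_p-|\xi^p_i|>w_i.
\end{equation}
By \eqref{track}, it must belong to $T\cup S^a$, a set of at most $2k$ elements.
Since $2k/\ell_0\le q/4$, there is a time $p\in\mathcal I$ at which at most $q/4$ regular indices are selected for the first time in $\mathcal I$.
Let $B$ consist of the other regular indices in $\Omega^p$. Then $|B|\ge q/2$.

Take $i\in B$, and let $p'<p$ be its latest earlier selection time.
If $i$ belonged to all of $S^{p'+1},\dots,S^p$, then \eqref{track} would give $|e^p_i|\le w_i$, contrary to \eqref{regular}.
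Let $p_i\in[p',p)$ be the first time with $i\notin S^{p_i+1}$. Then
\[
|x_i|\le|u_i^{(p_i)}|+w_i\le\tau_{p_i}+\kappa.
\]
Moreover, $|x^{(p'')}_i|\le f_i$ for $p_i<p''\le p$. Hence
\[
|x_i|\ge|g_i^p|-|\xi_i^p|-f_i\ge\mu_p-\kappa>0.
\]
This proves (i).

For $p^*=\max_{i\in B}p_i$, we get $\tau_{p^*}\ge\mu_p-2\kappa\ge1/(16\sqrt k)>\kappa$.
Thus $S^{p^*+1}$ has $k$ elements and is disjoint from $B\subseteq T$.
At least $|B|$ of its elements lie outside $T$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem-half}
There is $c_1=c_1(\beta)\in(0,1/2]$ with the following property.
Suppose that $\Phi>0$, $\theta\le c_1^{3/2}$, $\delta=c_1\Phi$, $\|\eta\|\le\delta$ and $\|e^0\|\le1$.
Then, for an integer $N\le C\Phi^{-4}$ depending only on $\beta$, $\theta$ and $q/k$,
\[
\max_{p\le N}\|e^p\|\le8,\qquad \min_{1\le p\le N}\|e^p\|\le\tfrac12.
\]
\end{lemma}

\begin{proof}
In both cases below, $N$ is chosen so that Lemma \ref{lem-accum} applies, which gives the first bound.
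Suppose that the second bound fails.
For small $c_1$, \eqref{mu} then gives $\mu_p\ge1/(8\sqrt k)$ for all $p<N$.

\emph{Case 1: $\Phi\le\theta^{1/5}$.}
By \eqref{phi}, we have $\Phi^5\le\theta$, $\epsilon\Phi^3\le\theta$ and $\theta^{1/3}\le\Phi\le1$.
In particular, $\theta\le\delta$.
Let $H\ge\ell_0$ be a constant, to be fixed before $c_1$, and put
\[
n_0=\lceil H\delta/\theta\rceil,\qquad n_1=\lceil2/\beta\rceil+1,\qquad N=(n_1+1)n_0.
\]
In this case the constants $C$ do not depend on $H$.
We have $N\le CH\delta/\theta\le CH\Phi^{-4}$, and
\[
\sigma\le C\sqrt{H\delta^5/\theta}+CH\epsilon\delta^3/\theta+CH\delta\le CHc_1.
\]
Thus $\sigma$ can be made arbitrarily small by the choice of $c_1$.

Apply Lemma \ref{lem-stall}(ii) with $a=n_1n_0$, obtaining a time $p^*$.
By Lemma \ref{lem-accum} and \eqref{normfacts}, at most $q/4$ indices have $w_i^{[0,N)}\ge1/(16\sqrt k)$.
In view of \eqref{track}, there is therefore a set $W\subseteq\overline T$ with $|W|\ge q/4$ whose elements are untouched from time $0$ through time $p^*$ and satisfy $|x_i^{(p^*+1)}|\ge1/(16\sqrt k)$.

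Put $v_p=\|x^{(p)}_W\|/\sqrt{|W|}$, so that $v_p\le C/\sqrt k$.
For $p\le p^*$, we have $W\subseteq S^{p+1}\setminus\Omega^p$ and $x^{(p+1)}_W=(1-\theta)x^{(p)}_W+\theta\xi^p_W$. Hence
\begin{equation}\label{sandwich}
\tau_p\le v_{p+1},\qquad \mu_p\ge v_p-\frac{C\delta}{\sqrt k},\qquad |v_{p+1}-(1-\theta)v_p|\le\frac{C\theta\delta}{\sqrt k}.
\end{equation}
Since $\theta N\le1$ and $v_{p^*+1}\ge1/(16\sqrt k)$, the last inequality first gives $v_p\ge1/(32\sqrt k)$ and then
\begin{equation}\label{sweep}
\frac{\theta}{64\sqrt k}\le v_p-v_{p+1}\le\frac{C\theta}{\sqrt k}\qquad(p\le p^*).
\end{equation}

Now apply Lemma \ref{lem-stall}(i) with $a=jn_0$ for $j=0,\dots,n_1-1$.
By \eqref{sandwich}, \eqref{sweep} and $\theta\le\delta$, we obtain sets $B_j\subseteq T$ with $|B_j|\ge q/2$ such that
\[
\big||x_i|-v_{jn_0}\big|\le C'\delta/\sqrt k\qquad(i\in B_j),
\]
where $C'$ does not depend on $H$.
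By \eqref{sweep}, the levels $v_{jn_0}$ are at least $H\delta/(64\sqrt k)$ apart.
For $H>128C'$ the sets $B_j$ are disjoint, so $|T|\ge n_1q/2>k$. This is a contradiction.

\emph{Case 2: $\Phi>\theta^{1/5}$.}
Here $\epsilon=0$, $q-k=\Phi^2k$ and $\theta\le\theta^{3/5}\Phi^2\le c_1^{9/10}\Phi^2$.
Take $N=\lceil201\Phi^{-2}\rceil$, so that $\sigma\le Cc_1^{9/10}$.
Since $|\Omega^p\setminus T|\ge q-k$,
\[
\|\omega^p_{\Omega^p}\|\ge\sqrt{q-k}\,\mu_p-C\delta\ge\Phi/10.
\]
Lemma \ref{lem-step} gives, for $p<N$ and small $c_1$,
\[
\|\omega^{p+1}\|^2\le\|\omega^p\|^2-\|\omega^p_{\Omega^p}\|^2+C(\delta^2+\theta)\le\|\omega^p\|^2-\Phi^2/200.
\]
This contradicts $\|\omega^0\|\le1$.
\end{proof}

\begin{theorem}\label{thm-upper}
For every $\beta\in(0,1]$ there are $c,C>0$ with the following property.
Let $0\le\theta\le1$ and $\beta k\le q\le2k$, and suppose that $\Phi>0$ and
\[
\delta_{3k}\le c\,\Phi(\theta,q/k).
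\]
If $y=Ax+\eta$ with $x$ being $k$-sparse, then the iterates of unit-step CNHT from $x^{(0)}=0$ satisfy
\begin{equation}\label{bound}
\|x^{(p)}-x\|\le C\exp(-c\,\Phi^4p)\,\|x\|+\frac{C}{\Phi}\,\|\eta\|.
\end{equation}
In particular, $x^{(p)}\to x$ when $\eta=0$.
\end{theorem}

\begin{proof}
\emph{Case 1: $\theta\le c_1^{3/2}$.}
Take $\delta=c_1\Phi$ and $R_j=\max\{2^{-j}\|x\|,\|\eta\|/\delta\}$.
The iteration is positively homogeneous in $(x,\eta,x^{(0)})$.
Applying Lemma \ref{lem-half} repeatedly, after rescaling, gives times $0=a_0<a_1<\cdots$ such that $a_{j+1}-a_j\le N$, $\|e^{a_j}\|\le R_j$, and $\|e^p\|\le8R_j$ for $a_j\le p<a_{j+1}$.
For such $p$ we have $j>p/N-1$, and \eqref{bound} follows.

\emph{Case 2: $\theta>c_1^{3/2}$.}
Hard thresholding gives $\|u^{(p)}_{T\setminus S^{p+1}}\|\le\|u^{(p)}_{S^{p+1}\setminus T}\|=\|\omega^{p+1}\|$.
With $\nu_p=C(\delta_{3k}\|e^p\|+\|\eta\|)$, Lemma \ref{lem-step} therefore yields
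\[
\|\omega^{p+1}\|\le(1-\theta)\|\omega^p\|+\nu_p,\qquad
\|e_T^{p+1}\|\le(1-\theta)\|e_T^p\|+\|\omega^{p+1}\|+\nu_p.
\]
The quantity $V_p=\|e^p_T\|+(2/\theta)\|\omega^p\|\ge\|e^p\|$ thus satisfies
\[
V_{p+1}\le(1-\theta/2+C\delta_{3k}/\theta)V_p+C\|\eta\|/\theta,\qquad V_0=\|x\|.
\]
Since $\theta$ is bounded below and $\Phi\le1$, this gives \eqref{bound} for small $c$.
\end{proof}

\begin{remark}
SGHT \cite{MZ2} with unit stepsize is \eqref{cnht} with $d^p$ replaced by $g^p_{\Omega^p}$.
Then $\zeta^p=-\xi^p_{\Omega^p}$, and Lemma \ref{lem-step} holds except for \eqref{zeta}.
That identity was used afterwards only in Lemma \ref{lem-accum}, whose version with $\epsilon$ replaced by $1$ follows directly from \eqref{normfacts}, \eqref{small} and Lemma \ref{lem-bounded}.
Case 1 of Lemma \ref{lem-half} and the proof above then apply with $\Phi$ replaced by $\theta^{1/3}$.
Thus, for $\beta k\le q\le2k$ and every $\theta\in(0,1]$, unit-step SGHT recovers all $k$-sparse vectors if $\delta_{3k}\le c\,\theta^{1/3}$.
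We do not claim sharpness for SGHT.
\end{remark}

\subsection{Matching counterexamples for CNHT}\label{sec-lower}

In this subsection $\eta=0$, so the iteration depends on $A$ only through its Gram matrix.
The letter $a$ now denotes a positive number below a small absolute constant.
Constants in $O(\cdot)$ are absolute unless stated otherwise.
Assume that
\begin{equation}\label{assume}
a^{-10}\le q\le(1+a^2)k,\qquad 0<\theta\le a^3(a^2+\epsilon)/16.
\end{equation}

We first construct a periodic orbit.
Its wrong entries form $L$ blocks $W_i$, one of which is restored at each step.
A clock, made of true blocks $K_i$, decides which half of a pool $P$ of missing entries is left out of the Newton subspace.
The omitted half produces a Newton error that restores one wrong block and advances the clock.

\paragraph{Index sets.}
Let $r=\lceil a^{-2}\rceil$, and let $L$ be the least power of two with $L\ge4r/(a^2+\epsilon)$. Then
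\begin{equation}\label{Lfacts}
L\ge2r,\qquad \theta L\le a,\qquad L^2=O(a^2q).
\end{equation}
Let $s$ be the largest multiple of $2L$ such that $(2L+1)s<k$ and $(2L+2-r/2)s\le q$.
Take disjoint index sets and a signal $\bar x$ as follows, where $i\in\mathbb Z_L$:
\[
\begin{array}{c|cccccc}
\text{set}&K_i&W_i&P&Z&J&F\\ \hline
\text{size}&s&2s&rs&(L+1-r)s&q-(2L+2-r/2)s&k-(2L+1)s\\
\bar x&1+17a&0&1&1+a&0&3
\end{array}
\]
Then $\bar x$ has exactly $k$ nonzero entries, and $F\ne\emptyset$.
Maximality of $s$ and \eqref{Lfacts} give $Ls\ge q/5$, so $|Z|\ge Ls/2\ge q/10$.

We also have $|J|=O(a^2|Z|)$.
Indeed, if $s+2L$ violates the second constraint on $s$, then $|J|=O(L^2)$.
Otherwise it violates the first, so $k=O(Ls)$.
Since $rs/2\le(a^2+\epsilon)k$, we then get
\[
|J|\le q-k+rs/2+O(L^2)\le2a^2k+O(L^2).
\]

\paragraph{Sign patterns.}
Let $(H_{jl})$ be a Sylvester--Hadamard matrix of order $L/2$.
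Split $P$ into $2L$ equal classes, labelled by a parity $\iota\in\{0,1\}$, a column $l$ and a sign $\varsigma$.
Define $h_i:P\to\{\pm1\}$ for $i\in\mathbb Z_L$ by setting, on this class,
\[
h_{2j+\iota}=\varsigma H_{jl},\qquad h_{2j+\iota+1}=-\varsigma H_{jl}\qquad(0\le j<L/2).
\]
Let $\mathbb E$ denote the average over $P$.
Products of an odd number of the $h_i$ have average zero.
The matrix $\Gamma_{ij}=\mathbb E[h_ih_j]$ has entries $1$ for $i=j$, $-1/2$ for $i-j=\pm1$, and $0$ otherwise.
Since consecutive patterns cancel in pairs,
\begin{equation}\label{tv}
\Big|\sum_i\psi_ih_i\Big|\le\TV(\psi):=\sum_{i\in\mathbb Z_L}|\psi_i-\psi_{i+1}|\qquad(\psi\in\mathbb R^L).
\end{equation}
In particular, $\sum_ih_i=0$.
Put $\nu=\frac12+2a$, $\nu'=2+10a$ and $\chi_i=h_i+\nu h_{i-1}$.

\paragraph{The Gram matrix.}
Let $G_0$ be symmetric with unit diagonal, and let its only nonzero off-diagonal entries be the following:
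\[
\begin{array}{c|cccc}
\text{between}&K_i\text{ and }W_i&K_i\text{ and }j\in P&W_i\text{ and }j\in P&J\text{ and }Z\\ \hline
\text{entry}&8a/s&\chi_i(j)/|P|&\nu'h_i(j)/|P|&2/|Z|
\end{array}
\]
Since $\|\Gamma\|\le2$, these four blocks have norms $8\sqrt2\,a$, $O(r^{-1/2})$, $O(r^{-1/2})$ and $2\sqrt{|J|/|Z|}$.
Hence $\|G_0-I\|=O(a)$.

\paragraph{The intended cycle.}
For $p\in\mathbb Z_L$, put
\[
S_*^p=F\cup K_p\cup\bigcup_iW_i,\qquad
\Omega_*^p=W_p\cup\bigcup_{i\ne p}K_i\cup\{j\in P:h_p(j)=-1\}\cup Z\cup J.
\]
These sets have exactly $k$ and $q$ elements, respectively.
A \emph{state of phase $p$} is a vector supported in $S^p_*$ that has a constant value $t$ on $K_p$ and a constant value $v_i$ on each $W_i$.
Let $\mathcal F_p$ be the step \eqref{cnht} for the data $(G_0,\bar x)$, with the Newton set prescribed to be $\Omega^p_*$ and the retained set prescribed to be $S_*^{p+1}$.
By permutation symmetry within the blocks, $\mathcal F_p$ maps states of phase $p$ to states of phase $p+1$.

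\begin{lemma}\label{lem-cycle}
Under \eqref{assume}, the following statements hold.
\begin{enumerate}[(i)]
\item Each $\mathcal F_p$ is $(1-\theta)$-Lipschitz on states in the maximum norm.
\item There are states $x_*^p$, $p\in\mathbb Z_L$, equal to $3$ on $F$ and with entries in $[0,3]$, such that $\mathcal F_p(x_*^p)=x_*^{p+1}$.
At $x_*^p$, CNHT selects $\Omega_*^p$ and retains $S_*^{p+1}$, with a strict gap in both selections.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates in $F$ are uncoupled, and their errors are multiplied by $1-\theta$.
It suffices to consider the variables $(t,v)$.
Write $\bar t=1+17a$, and let $e$ be $\bar x$ minus the state.
The vector $g=G_0e$ is given by
\begin{equation}\label{grad}
\begin{aligned}
g|_{K_i}&=\bar t-t\,\one_{\{i=p\}}-16av_i, &\qquad g|_{W_i}&=-v_i+8a(\bar t-t\,\one_{\{i=p\}}),\\
g|_P&=1-\frac1r\Big(t\chi_p+2\nu'\sum_iv_ih_i\Big), & g|_Z&=1+a,\qquad g|_J=2+2a.
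\end{aligned}
\end{equation}

\emph{The Newton system.}
Let $e-d$ take the values $c_i$ on $K_i$, $w_i$ on $W_i$, and $\phi$ on $P$.
Off $\Omega^p_*$ it equals $e$.
Thus $c_p=\bar t-t$, $w_i=-v_i$ for $i\ne p$, and $\phi=1$ where $h_p=1$.
On $\Omega^p_*$ we have $G_0(e-d)=0$.
The equations indexed by $P$ give
\begin{equation}\label{pool}
\phi=\frac{1+h_p}2-\frac{1-h_p}{2r}\sum_i\psi_ih_i,\qquad \psi_i:=c_i+\nu c_{i+1}+2\nu'w_i.
\end{equation}
Since odd moments vanish,
\[
M_j:=\mathbb E[h_j\phi]=\tfrac12\Gamma_{jp}-\tfrac1{2r}(\Gamma\psi)_j.
\]
The equations on the blocks $K_i$ and $W_p$ are
\begin{equation}\label{newton}
c_i=-16aw_i-M_i-\nu M_{i-1}\quad(i\ne p),\qquad w_p=-8ac_p-\nu'M_p.
\end{equation}
On $Z\cup J$, which is uncoupled from the rest and contained in $\Omega^p_*$, we have $e-d=0$.

In each right-hand side of \eqref{newton}, the moduli of the coefficients of $(c,w)$ sum to $O(a)$.
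The unknowns are therefore $O(a)$-Lipschitz functions of $(t,v)$ in the maximum norm.
They are also $O(1)$ when $(t,v)\in[0,2]^{L+1}$.
On this cube, the vector $u$ in \eqref{cnht} satisfies
\begin{equation}\label{uvalues}
\begin{aligned}
u|_{K_i}&=\bar t-16av_i+\tfrac12(\Gamma_{ip}+\nu\Gamma_{i-1,p})+O(a^2) &&(i\ne p),\\
u|_{W_p}&=1+5a+8a(\bar t-t)+O(a^2),\\
u|_{W_i}&=v_i-\theta(v_i-8a\bar t) &&(i\ne p).
\end{aligned}
\end{equation}
The last formula holds for all states.
Together with the Lipschitz bound on the unknowns, it proves (i).
For $i\ne p$, the term $\frac12(\Gamma_{ip}+\nu\Gamma_{i-1,p})$ equals $a$ if $i=p+1$, and lies in $[-\frac14,0]$ otherwise.

\emph{The periodic orbit.}
The system \eqref{newton} is invariant under cyclic shifts of the indices.
When blocks are numbered relative to the current phase, all the maps $\mathcal F_p$ therefore become one contraction.
By \eqref{uvalues}, it maps the cube into itself, so it has a fixed point there.
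This fixed point defines the states $x^p_*$.

At the fixed point, $t=1+O(a)$, and hence $V:=u|_{W_p}=1+5a+O(a^2)$.
The values $v_{p-1},v_{p-2},\dots,v_{p-L}$ start at $V$ and decrease by at most $\theta$ at each step.
Since $\theta L\le a$,
\begin{equation}\label{orbit}
V-a\le v_i\le V,\qquad \TV(v)\le2a,\qquad t=u|_{K_{p+1}}=1+2a+O(a^2).
\end{equation}

\emph{Selection of the Newton set.}
By \eqref{grad} and \eqref{orbit}, for $i\ne p$,
\[
\begin{aligned}
g|_{K_i}&=1+a+O(a^2), &\qquad g|_{K_p}&=-a+O(a^2),\\
\big|g|_{W_i}\big|&\le1-3a+O(a^2), & \big|g|_{W_p}\big|&\ge1+4a-O(a^2).
\end{aligned}
\]
On $P$, we have $h_p\chi_p\ge\frac12-2a$, while $\sum_iv_ih_i=O(a)$ by \eqref{tv}.
Thus $g|_P=1+O(a^2)$ is greater than $1$ where $h_p=-1$ and smaller than $1$ where $h_p=1$.
Also, $g|_F=0$.
Hence $|g|>1$ on $\Omega_*^p$ and $|g|<1$ elsewhere.

\emph{Selection of the support.}
We have $u|_F=3$, $u|_{W_i}\ge V-a>t$ for all $i$, and $u|_{K_{p+1}}=t$.
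It remains to show that $|u|<t$ elsewhere.

On $K_p$, we have $u=t+\theta g\in(0,t)$, because $g|_{K_p}=-a+O(a^2)$.
On $K_i$ with $i\ne p,p+1$, \eqref{uvalues} gives $0<u\le1+a+O(a^2)$.
Further, $u|_Z=1+a$ and $u|_J=0$.
On the half of $P$ where $h_p=1$, we have $|u|=\theta|g|<1$.

On the other half of $P$, \eqref{tv} and \eqref{pool} give $|u-1|\le\TV(\psi)/r$.
The sequence $w$ differs from $-v$ only at $p$, so $\TV(w)=O(1)$.
The first formula in \eqref{newton} describes $c$ except at $p$, and $\TV(\Gamma\psi)\le2\TV(\psi)$. Therefore
\[
\TV(c)\le O(1)+O(a^2)\TV(\psi),\qquad \TV(\psi)\le2\TV(c)+O(1).
\]
It follows that $\TV(\psi)=O(1)$, so $u=1+O(a^2)<t$ on this half as well.
\end{proof}

It remains to reach the cycle from the zero vector, and to treat $\theta=0$.
For both we use the familiar device of steering a greedy selection by entries of widely separated sizes.

\begin{theorem}\label{thm-lower}
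There is an absolute constant $C_0$ with the following property.
Let $0\le\theta\le1$, $0<\delta<1$ and $C_0\delta^{-10}\le q\le2k$, and suppose that
\[
\delta\ge C_0\,\Phi(\theta,q/k).
\]
Then there are a matrix $A$ with $\|A^\top A-I\|\le\delta$ and a $k$-sparse vector $x$ for which unit-step CNHT, with $y=Ax$ and $x^{(0)}=0$, does not converge to $x$.
More precisely, at least $q/10$ indices of $\supp(x)$ never enter the support of an iterate, however ties are broken.
\end{theorem}

\begin{proof}
Take $a=c_0\delta$ with a small absolute constant $c_0$, and then take $C_0$ large.
By \eqref{phi}, the inequalities \eqref{assume} hold, except that $\theta$ may vanish.
We construct a Gram matrix $G$ with $\|G-I\|\le\delta$ and set $A=G^{1/2}$.
The parameter $\rho>0$ below is chosen last.
Constants in $O(\rho)$ may depend on all the other parameters, but not on the iteration number.

\emph{Case 1: $\theta>0$.}
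Add a set $Y$ of $q-1$ new coordinates, and extend $G_0$ by the identity and $\bar x$ by zero.
Lemma \ref{lem-cycle} is unaffected.
Fix $o\in F$, and let $x'$ and $x'_*$ be $\bar x$ and $x_*^1$ with coordinate $o$ set to zero. Put
\[
b=\theta^{-1}(x'_*+4\cdot\one_Y)-G_0x',\qquad
G=G_0+\rho(\mathbf e_ob^\top+b\,\mathbf e_o^\top),\qquad
x=x'+\rho^{-1}\mathbf e_o.
\]
Then $\|G-I\|\le\delta$ for small $\rho$. Since $b_o=0$,
\[
g^0=Gx=\theta^{-1}(x'_*+4\cdot\one_Y)+(\rho^{-1}+O(\rho))\,\mathbf e_o.
\]
Hence $\Omega^0=\{o\}\cup Y$.
The entries of $G$ between $\Omega^0$ and its complement are $O(\rho)$, so $u^{(0)}=x+O(\rho)$ on $\Omega^0$.
Off $\Omega^0$, we have $u^{(0)}=\theta g^0=x'_*$.
Thus $x^{(1)}$ is a state of phase $1$, and $e^1=\bar x-x_*^1+O(\rho)$.

Suppose that $x^{(p)}$ is a state of phase $p$ with $\|e^p-(\bar x-x^p_*)\|_\infty\le\kappa$.
For a fixed Newton set, $g^p$ and $x-u^{(p)}$ depend smoothly on $(G,e^p)$.
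Moreover, $x$ and $\bar x$ differ only at $o$, where $x_o$ is large.
The gaps in Lemma \ref{lem-cycle}(ii) are strict, and there are finitely many phases.
So, for small $\kappa$ and $\rho$, the algorithm selects $\Omega_*^p$ and retains $S_*^{p+1}$.

The vector $b$ is constant on each $K_i$ and each $W_i$, so $x^{(p+1)}$ is again a state.
By Lemma \ref{lem-cycle}(i),
\[
\|e^{p+1}-(\bar x-x_*^{p+1})\|_\infty\le(1-\theta)\kappa+O(\rho)\le\kappa,
\]
provided that $\rho$ is small relative to $\theta\kappa$.
By induction, every iterate vanishes on $Z$, and $|Z|\ge q/10$.

\emph{Case 2: $\theta=0$.}
Here wrong entries do not decay, and a simpler construction suffices.
Put $s=\min\{q-1,k-2\}$ and take disjoint sets $\{1,2\},W,Z,J,F,Y_1,Y_2$ with
\[
|W|=|Z|=s,\quad |J|=q-s,\quad |F|=k-s-2,\quad |Y_1|=q-1-s,\quad |Y_2|=q-1.
\]
Then $|Z|\ge q/10$ and $|J|=O(a^2|Z|)$.
Let $G_0$ agree with the identity, except for diagonal entries $1-2a$ on $W$ and entries $(1-a/2)/|Z|$ between $J$ and $Z$.
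Again, $\|G_0-I\|=O(a)$.
Put $\rho_1=\rho^3$, $\rho_2=\rho$, and
\[
b_1=2\rho^{-1}\one_{W\cup Y_1},\qquad b_2=(1-2a)(1+a)\one_W+4\cdot\one_{Y_2},
\]
\[
G=G_0+\sum_{j=1}^2\rho_j(\mathbf e_jb_j^\top+b_j\mathbf e_j^\top),\qquad
x=\one_Z+3\cdot\one_F+\sum_{j=1}^2\rho_j^{-1}\mathbf e_j.
\]

We have $g^0=G_0x+b_1+b_2$, so $\Omega^0=\{1\}\cup W\cup Y_1$.
On this set, $u^{(0)}-x$ solves the Newton system with right-hand side $b_2$, and so equals $(1+a)\one_W+O(\rho)$.
Consequently,
\[
g^1=G_0(\one_Z+3\cdot\one_F)+\rho^{-1}\mathbf e_2+4\cdot\one_{Y_2}+O(\rho).
\]
Thus $\Omega^1=\{2\}\cup Y_2$, and $u^{(1)}=x+O(\rho)$ on this set.

The set $U=\{1,2\}\cup W\cup Y_1\cup Y_2$ is uncoupled from the other coordinates.
On $U$, the error is now $-(1+a)\one_W+O(\rho)$, so $|g|<1-a$ there.
This remains true when entries in $Y_1\cup Y_2$ are discarded.
As long as the iterate vanishes on $Z\cup J$, the vector $g$ equals $3$ on the part of $F$ not yet selected, $0$ on the rest of $F$, $1$ on $Z$, and $1-a/2$ on $J$.
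Since $|Z\cup J|=q$, no index of $U$ is selected again.

An index of $J$ is selected only together with all of $Z$.
Hence the Newton step assigns the exact values $3$, $1$ and $0$ to the selected indices of $F$, $Z$ and $J$.
An index of $Z$ is selected only together with all the remaining indices of $F$.
At that moment, the $k$ entries of $u$ on $\{1,2\}\cup W\cup F$ all exceed $1$, so the entries on $Z$ are discarded.
By induction, every iterate vanishes on $Z\cup J$.
\end{proof}

\begin{remark}
The matrices above are square, but the examples extend to underdetermined systems.
Replace $A$ by its direct sum with any wide matrix satisfying $\delta_{3k}\le\delta$, and extend $x$ by zero.
The enlarged matrix satisfies $\delta_{3k}\le\delta$.
The gradient vanishes on the new coordinates, so the iterates do not change.
\end{remark}

\section{Summary}\label{sec-sum}

For CNHT with unit stepsize, $0\le\theta\le1$, $\beta k\le q\le2k$ and large $k$, the best restricted isometry condition has order $\Phi(\theta,q/k)$.
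The weight $\theta$ can be taken arbitrarily small and the Newton dimension can be taken below $k$.
For $q=k$ this costs a factor of order $\theta^{1/5}$ in the admissible RIC, and for a fixed ratio $q/k<1$ it costs a factor of order $\theta^{1/3}$.
For a fixed ratio $q/k>1$, the admissible RIC stays bounded away from zero, even at $\theta=0$.

These are worst-case statements with unoptimized constants, so they give no numerical bound at a particular weight such as $0.01$.
The examples that start from zero contain one or two very large entries, although the cycle of Lemma \ref{lem-cycle} uses a signal whose nonzero entries all lie in $[1,3]$.
Other stepsizes, guarantees uniform as $q/k\to0$, and the pursuit and optimal thresholding variants of \cite{MZ} are not covered.

\end{document}
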